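\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\mathrm d}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{The isoperimetric inequality for the entanglement\\ of bosonic quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the quantum conditional Fisher information $J$ of $n$ bosonic modes bounds their entanglement of formation with the memory. Whenever the modes have finite energy and the memory has finite entropy, $E_F\le n\,g(J/4n)$, where $g$ is the entropy of a thermal mode as a function of its mean photon number. For every value of $J/n$ this bound is attained asymptotically as $n\to\infty$. Our extremal states are not Gaussian. They are outputs of an additive noise channel whose noise is weakly recorded in many quantum memories, which we build from random matrices. For the relative entropy of entanglement we prove a smaller bound, which is asymptotically optimal for large $J/n$. As an application, we bound the thermal entanglement of oscillators coupled linearly to an environment in terms of their frequency and the temperature, uniformly in the strength of the coupling.
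\end{abstract}

\section{Introduction}

The isoperimetric inequality for entropies~\cite{Stam,DCT} states that a random variable with a small entropy has a large Fisher information. It extends to bosonic quantum systems~\cite{HKV}, where the Fisher information is the rate at which the entropy grows under additive Gaussian noise~\cite{KS}. De Palma and Huber~\cite[Theorem 7]{DH} derived a conditional version from their entropy power inequality for quantum additive noise channels. For a system $A$ of $n$ modes and a quantum memory $M$, it can be written as
\begin{equation}\label{eq:DH}
 -S(A|M)\le n\log\frac{J(A|M)}{e\,n}\ .
\end{equation}
Here $S(A|M)=S(AM)-S(M)$, and $J(A|M)$ is the quantum conditional Fisher information of~\cite{DT}.

In this form, \eqref{eq:DH} is a statement about entanglement. Its left-hand side is the coherent information, which is the first member of the chain
\begin{equation}\label{eq:chain}
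 -S(A|M)\le E_R(A:M)\le E_F(A:M)\ ,
\end{equation}
where $E_R$ is the relative entropy of entanglement and $E_F$ is the entanglement of formation~\cite{BDSW,VP,PVP}. The coherent information can miss almost all of the entanglement: there are states for which it is negative while $E_F$ is nearly maximal~\cite{HLW}. Thus \eqref{eq:DH} does not exclude states that are highly entangled and yet have a small Fisher information. We ask whether such states exist. More precisely, \emph{how much entanglement is compatible with a given conditional Fisher information?}

\subsection{Our contribution}

We consider the states for which $J(A|M)$ is defined in~\cite{DT,DH}: those in which $A$ has finite energy and $M$ has finite entropy. The memory is otherwise arbitrary, and our bounds do not depend on this energy or on this entropy. Let $g(x)=(x+1)\log(x+1)-x\log x$. We show in Theorem~\ref{thm:main} that
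\begin{equation}\label{eq:intromain}
 E_F(A:M)\le n\,g\!\left(\frac{J(A|M)}{4n}\right)\ .
\end{equation}
Our main work is to prove that this function is the right one. Theorem~\ref{thm:opt} states that for every $j>0$,
\begin{equation}\label{eq:introopt}
 \lim_{n\to\infty}\ \frac1n\sup\big\{E_F(A:M):\ J(A|M)\le nj\big\}=g(j/4)\ .
\end{equation}
The Gaussian states that asymptotically saturate \eqref{eq:DH} do not suffice for this purpose, since they are separable for $j\le1$. We use the most general situation allowed in~\cite{DH}, in which the classical noise is itself correlated with a quantum memory.

The relative entropy of entanglement obeys a different law. In Theorem~\ref{thm:ER} we prove $E_R\le n\log(1+J/2n)$, and we show that for every $n$ and every $j\ge1$,
\begin{equation}\label{eq:introER}
 \log\frac je\le\frac1n\sup\big\{E_R(A:M):\ J(A|M)\le nj\big\}\le\log\frac je+\frac52\,j^{-2/3}\ .
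\end{equation}
For large $j$ the constant in \eqref{eq:DH} is therefore also the optimal one for $E_R$, while the optimal bound for $E_F$ is larger by $\log(e^2/4)$ per mode. For small $j$ the bound for $E_R$ is linear in $j$, while the one for $E_F$ is of order $j\log(1/j)$.

The Fisher information of a Gibbs state is easy to bound. Suppose that $n$ oscillators of frequency $\varpi$ are coupled to an environment, linearly in their quadratures, and that the joint Gibbs state at inverse temperature $\beta$ satisfies the finiteness conditions above. Under a natural assumption on the domain of the Hamiltonian, Theorem~\ref{thm:thermal} gives $E_F\le n\,g(\beta\varpi/4)$. In contrast with thermal area laws~\cite{WVHC,KAA}, this bound does not involve the strength of the coupling.

The closest earlier result is due to Hertz, Cerf and De Bi\`evre~\cite{HCD}. For two bosonic systems, they bound $E_F$ through the function $g$ and the convex roof of the total quadrature variance, a monotone studied in~\cite{Yadin}. They point out that this roof is hard to evaluate for mixed states. Their bound in terms of a Fisher information is restricted to Gaussian states and concerns the logarithmic negativity. For a single observable, the convex roof of the variance is a Fisher information~\cite{TP,Yu}, but for a sum of variances this identity only bounds the roof from below. We bound it from above (Lemma~\ref{lem:local}), and then pass from variances to entropies as in~\cite{HCD}. Bounds in the opposite direction, from Fisher information to entanglement monotones, appear in~\cite{Du}, and conditional entropy power inequalities give lower bounds on the squashed entanglement~\cite{FD}. The recent exact evaluations of the entanglement of formation and of the entanglement cost in~\cite{Adesso,GA} concern Gaussian states and channels. We do not know of an earlier bound of the form \eqref{eq:intromain} for general mixed states.

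Let us outline the proofs. For \eqref{eq:intromain} we decompose a state $\rho$ by applying $\sqrt\rho$ to the coherent states of $A$. Such square-root ensembles go back to~\cite{HJW}, and are used for Gibbs states in~\cite{White}. The mean squared width of the components in phase space is exactly a Wigner--Yanase skew information, which is at most $J/4$. A similar identity gives the cost of transporting a state to itself in~\cite{DTtransport}.

For \eqref{eq:introopt} we displace one half of a highly squeezed state at random, and let many memories each keep a weak record of the displacement. The Fisher information of the result is controlled by that of the records. The records are written in asymptotically free observables, and their correlation with the modes is measured by one collective observable $T$. In the free limit, $T$ is a sum of creation and annihilation operators, and each created excitation acts on $A$ as an additive noise channel. A large value of $T$ requires many excitations. By the majorization theorem of~\cite{GHM}, it therefore requires a large Schmidt rank. The strong convergence theorem of~\cite{HT} transfers this conclusion to finite-dimensional memories. Free probability has been used before to control all the Schmidt spectra in a random subspace~\cite{BCN}.

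Section~\ref{sec:prelim} fixes the notation and states the results that we quote. Section~\ref{sec:skew} compares the skew information with the conditional Fisher information, and Section~\ref{sec:iso} proves \eqref{eq:intromain}. Optimality is proven in Section~\ref{sec:opt}. We treat the relative entropy of entanglement in Section~\ref{sec:ER} and the applications in Section~\ref{sec:apps}.

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are separable and logarithms are natural. The system $A$ has quadratures $R=(Q_1,P_1,\dots,Q_n,P_n)$ with $[R_l,R_{l'}]=i\Omega_{ll'}$, where $\Omega$ is the standard symplectic form, and ladder operators $a_k=(Q_k+iP_k)/\sqrt2$. The displacement operators $D(\xi)=\exp(i\,\xi\cdot\Omega^{-1}R)$ satisfy $D(\xi)^\dagger R\,D(\xi)=R+\xi$. They always act on $A$, and we omit tensor factors equal to the identity. We write $\rho^{(\xi)}=D(\xi)\rho D(\xi)^\dagger$.

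The energy is $H=\sum_k a_k^\dagger a_k$. The one-mode thermal state $\omega_N$ with mean photon number $N$ has entropy $g(N)$, and a state of $A$ with mean energy $E$ has entropy at most $n\,g(E/n)$~\cite{Holevo}. The function $g$ is increasing and concave, and we set $g(\infty)=\infty$.

Let $\mu_t$ be the centered Gaussian measure on $\mathbb R^{2n}$ with covariance matrix $t\id$. The quantum heat semigroup is
\[
 \cN(t)(\rho)=\int\rho^{(\xi)}\,\dd\mu_t(\xi)\ ,
\]
and we abbreviate $\rho(t)=\cN(t)(\rho)$. The channel $\cN(t)$ is its own dual and maps the vacuum to $\omega_t^{\otimes n}$. The channel $\cN(1)$ is a heterodyne measurement followed by the preparation of a coherent state, so $\rho_{AM}(1)$ is always separable.

We will use twice the following case of the data processing inequality for the relative entropy:
\begin{equation}\label{eq:mix}
 D\Big(\int\sigma_\xi\,\dd\mu(\xi)\,\Big\|\int\sigma'_\xi\,\dd\mu'(\xi)\Big)\le D(\mu\|\mu')+\int D(\sigma_\xi\|\sigma'_\xi)\,\dd\mu(\xi)\ .
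\end{equation}

\begin{definition}[Quantum conditional Fisher information~\cite{DT}]
We call a state $\rho$ on $AM$ \emph{regular} if $\tr[H\rho_A]<\infty$ and $S(\rho_M)<\infty$. For a regular state, let
\begin{equation}\label{eq:Delta}
 \Delta(t)=S(\rho(t))-S(\rho)=\int D\big(\rho^{(\xi)}\big\|\rho(t)\big)\,\dd\mu_t(\xi)\ ,\qquad
 J(A|M)=\lim_{t\to0}\frac{\Delta(t)}{t}\ .
\end{equation}
\end{definition}

The function $\Delta$ is continuous and concave~\cite{DT}, so the limit exists in $[0,\infty]$. The conditional Stam inequality~\cite[Theorem 3 and Section 8.1]{DH} gives $1/J(A|M)_{\rho(t)}\ge1/J(A|M)_\rho+t/n$. Since $J(A|M)_{\rho(t)}$ is the right derivative of $\Delta$ at $t$, integration yields
\begin{equation}\label{eq:stam}
 \Delta(t)\le n\log\left(1+\frac{t\,J(A|M)}{n}\right)\ .
\end{equation}

\begin{definition}[Entanglement measures]
For a state $\rho$ on $AM$,
\[
 E_F(A:M)=\inf\sum_i w_i\,S\big(\tr_M\proj{\psi_i}\big)\ ,\qquad E_R(A:M)=\inf_\sigma D(\rho\|\sigma)\ .
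\]
The first infimum is over the countable decompositions $\rho=\sum_iw_i\proj{\psi_i}$ into pure states, and the second is over the separable states.
\end{definition}

Our results and proofs are unchanged if continuous decompositions are allowed. The next two theorems are needed only for optimality.

\begin{theorem}[{Gaussian majorization~\cite[Theorem 1]{GHM}}]\label{thm:GHM}
Let $\Phi$ be a gauge-covariant Gaussian channel on $n$ modes, such as $\cN(t)$ or a quantum-limited amplifier. Let $f$ be concave on $[0,1]$ with $f(0)=0$. Then $\tr f(\Phi(\sigma))\ge\tr f(\Phi(\proj0))$ for every state $\sigma$.
\end{theorem}

Let $\ell_1,\dots,\ell_\kappa$ be the left creation operators on the full Fock space over $\mathbb C^\kappa$. They satisfy $\ell_c^\dagger\ell_{c'}=\delta_{cc'}\id$. The operators $s_c=\ell_c+\ell_c^\dagger$ form a free semicircular system, and we call $\cS$ the unital $C^*$-algebra that they generate. It is contained in the Cuntz--Toeplitz algebra, which is nuclear. Hence the minimal tensor product of a matrix algebra and finitely many copies of $\cS$ is exact~\cite{BO}. We denote by $\tau$ the normalized trace on matrices.

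\begin{theorem}[{Strong convergence~\cite[Theorem A and Section 9]{HT}}]\label{thm:HT}
Let $G_1,\dots,G_\kappa$ be independent GUE matrices with $\mathbb E\,\tau(G_c^2)=1$. Let $F$ be a noncommutative polynomial with coefficients in a unital exact $C^*$-algebra $\mathcal A$. Almost surely, as the size of the matrices tends to infinity,
\[
 \|F(G_1,\dots,G_\kappa)\|\longrightarrow\|F(s_1,\dots,s_\kappa)\|_{\mathcal A\otimes_{\min}\cS}\ .
\]
Moreover, $\tau(G_c)\to0$ and $\tau(G_cG_{c'})\to\delta_{cc'}$ almost surely.
\end{theorem}

\section{Conditional skew information}\label{sec:skew}

If $\rho_A$ has finite energy, each $R_l\sqrt\rho$ is a Hilbert--Schmidt operator. We can then define the Hilbert--Schmidt operator $[R_l,\sqrt\rho]=R_l\sqrt\rho-(R_l\sqrt\rho)^\dagger$, which agrees with the usual commutator on the domain of $R_l$. Commutators with linear combinations of the quadratures are defined by linearity.

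\begin{definition}[Conditional skew information]
For a state $\rho$ on $AM$ with $\tr[H\rho_A]<\infty$, let
\[
 W(A|M)=\frac12\sum_{l=1}^{2n}\big\|[R_l,\sqrt\rho]\big\|_2^2=\sum_{k=1}^n\big\|[a_k,\sqrt\rho]\big\|_2^2\ .
\]
\end{definition}

The two expressions agree because $[Q_k,\sqrt\rho]$ and $[P_k,\sqrt\rho]$ are anti-Hermitian. The quantity $W(A|M)$ is the sum of the Wigner--Yanase skew informations~\cite{WY} of the quadratures of $A$. The following comparison is standard in finite dimension (see e.g.~\cite{OZ}). We derive it from the definition \eqref{eq:Delta}, so that no further regularity is required.

\begin{lemma}\label{lem:skew}
Every regular state satisfies $4\,W(A|M)\le J(A|M)$.
\end{lemma}

\begin{proof}
For positive trace-class operators, let
\[
 \mathrm{JS}(\sigma,\sigma')=\tfrac12D\big(\sigma\big\|\tfrac{\sigma+\sigma'}2\big)+\tfrac12D\big(\sigma'\big\|\tfrac{\sigma+\sigma'}2\big)\ .
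\]
This quantity is nonnegative, homogeneous, jointly convex and monotone under channels. Therefore it does not increase if both arguments are compressed to a subspace, or if the same positive operator is added to both. Let $\xi$ have law $\mu_1$. Since $\mu_1$ is symmetric and the entropy is concave,
\begin{equation}\label{eq:JS}
 \Delta(u^2)\ge\mathbb E\,\mathrm{JS}\big(\rho^{(u\xi)},\rho^{(-u\xi)}\big)\ .
\end{equation}

Put $Y=i[\xi\cdot\Omega^{-1}R,\sqrt\rho]$, so that $\mathbb E\|Y\|_2^2=2W(A|M)$. As the energy is finite, for each $\xi$ we have $D(u\xi)\sqrt\rho\,D(u\xi)^\dagger=\sqrt\rho+uY+o(u)$ in Hilbert--Schmidt norm. Hence, in trace norm,
\[
 \rho^{(u\xi)}=\rho+u\,(Y\sqrt\rho+\sqrt\rho\,Y)+o(u)\ .
\]
Take an orthonormal eigenbasis of $\rho$, with eigenvalues $\lambda_x\ge0$. In \eqref{eq:JS}, compress both arguments to the span of a finite set $F$ of basis vectors, and add $\delta>0$ times the identity of this span. The arguments are now positive definite matrices, and we can expand to second order in $u$. With $\lambda_x'=\lambda_x+\delta$, Fatou's lemma gives
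\[
 J(A|M)\ge\frac12\sum_{x,y\in F}\mathbb E|Y_{xy}|^2\,\big(\sqrt{\lambda_x}+\sqrt{\lambda_y}\big)^2\,\frac{\log\lambda'_x-\log\lambda'_y}{\lambda'_x-\lambda'_y}\ ,
\]
where the quotient is $1/\lambda_x'$ if $\lambda_x'=\lambda_y'$. The logarithmic mean of $\lambda'_x$ and $\lambda'_y$ is at most $(\sqrt{\lambda'_x}+\sqrt{\lambda'_y})^2/4$. Furthermore, $Y_{xy}=0$ if $\lambda_x=\lambda_y=0$. Letting $\delta\to0$, we get $J(A|M)\ge2\sum_{x,y\in F}\mathbb E|Y_{xy}|^2$. The claim follows as $F$ exhausts the basis.
\end{proof}

\section{Isoperimetric inequality for the entanglement of formation}\label{sec:iso}

We first show that a state with a small skew information is a mixture of pure states that are well localized in the phase space of $A$.

\begin{lemma}[Localization]\label{lem:local}
Let $\rho$ be a state on $AM$ with $\tr[H\rho_A]<\infty$, and let $\delta>0$. There exist a countable decomposition $\rho=\sum_iw_i\proj{\psi_i}$ and points $z_i\in\mathbb C^n$ such that
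\begin{equation}\label{eq:local}
 \sum_iw_i\sum_{k=1}^n\big\|(a_k-z_{ik})\psi_i\big\|^2\le\big(\sqrt{W(A|M)}+\delta\big)^2\ .
\end{equation}
\end{lemma}

\begin{proof}
Let $|\alpha\rangle$, $\alpha\in\mathbb C^n$, be the coherent states of $A$, and normalize the Lebesgue measure so that $\int\proj\alpha\,\dd\alpha=\id$. The operators $B_\alpha=\sqrt\rho\,(|\alpha\rangle\otimes\id_M)$ satisfy $\int B_\alpha B_\alpha^\dagger\,\dd\alpha=\rho$. From $a_k|\alpha\rangle=\alpha_k|\alpha\rangle$ we obtain
\[
 (a_k-\alpha_k)B_\alpha=[a_k,\sqrt\rho]\,(|\alpha\rangle\otimes\id_M)\ ,
\]
and therefore
\begin{equation}\label{eq:width}
 \int\sum_{k=1}^n\big\|(a_k-\alpha_k)B_\alpha\big\|_2^2\,\dd\alpha=W(A|M)\ .
\end{equation}
Partition $\mathbb C^n$ into cubes of diameter $\delta$, and let $z(\alpha)$ be the center of the cube that contains $\alpha$. Replace $a_k-\alpha_k$ with $a_k-z_k(\alpha)$ in \eqref{eq:width}. By the triangle inequality, the square root of the left-hand side grows by at most $\delta$. We now diagonalize $\int_CB_\alpha B_\alpha^\dagger\,\dd\alpha$ for each cube $C$, and assign the center of $C$ to all of its eigenvectors.
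\end{proof}

\begin{theorem}[Isoperimetric inequality for the entanglement of formation]\label{thm:main}
Let $A$ be an $n$-mode bosonic system and $M$ any quantum system. Every state on $AM$ with $\tr[H\rho_A]<\infty$ satisfies
\begin{equation}\label{eq:EFW}
 E_F(A:M)\le n\,g\!\left(\frac{W(A|M)}{n}\right)\ .
\end{equation}
If also $S(\rho_M)<\infty$, then
\begin{equation}\label{eq:main}
 \boxed{\ E_F(A:M)\le n\,g\!\left(\frac{J(A|M)}{4n}\right)\ .}
\end{equation}
\end{theorem}

\begin{proof}
Take the decomposition of Lemma~\ref{lem:local}. After a displacement, the marginal of $\psi_i$ on $A$ has mean energy $E_i=\sum_k\|(a_k-z_{ik})\psi_i\|^2$, so its entropy is at most $n\,g(E_i/n)$. We average over $i$, use the concavity of $g$ and \eqref{eq:local}, and let $\delta\to0$. This proves \eqref{eq:EFW}, and Lemma~\ref{lem:skew} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Let $M$ be trivial. In the notation of~\cite{HCD}, $n\mathcal M_{\rm TN}$ is the convex roof of $\sum_l\mathrm{Var}(R_l)$, and $4n\mathcal F_{\rm tot}$ is the sum of the symmetric logarithmic derivative Fisher informations of the quadratures. Since $W\le n\mathcal F_{\rm tot}$~\cite{Luo}, Lemma~\ref{lem:local} complements the known inequality $\mathcal F_{\rm tot}\le\mathcal M_{\rm TN}$ with the converse $\mathcal M_{\rm TN}\le1+2\mathcal F_{\rm tot}$.
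\end{remark}

\begin{remark}
Gaussian states show that \eqref{eq:EFW} is optimal for every $n$. Let $M$ be one mode with ladder operator $a'$, and let $U$ be the squeezing unitary with $U^\dagger aU=\sqrt{N+1}\,a+\sqrt N\,a'^\dagger$. For $n$ copies of $U(\omega_E\otimes\proj0)U^\dagger$ we have
\[
 W(A|M)/n=N+(N+1)\big(\sqrt{E+1}-\sqrt E\big)^2\longrightarrow N\qquad(E\to\infty)\ .
\]
The marginal on $A$ of any vector in the support is an output of a quantum-limited amplifier, so $E_F\ge n\,g(N)$ by Theorem~\ref{thm:GHM}. These states say nothing about \eqref{eq:main}. Displacements move their support, and the proof of Lemma~\ref{lem:skew} shows that $J(A|M)=\infty$ for $N>0$.
\end{remark}

\section{Optimality of the isoperimetric inequality}\label{sec:opt}

\begin{theorem}[Optimality of the isoperimetric inequality]\label{thm:opt}
Let $j>0$ and $\eta>0$. For every sufficiently large $n$ there exists a regular state of an $n$-mode system $A$ and a memory $M$ such that
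\[
 J(A|M)\le nj\qquad\text{and}\qquad E_F(A:M)\ge n\big(g(j/4)-\eta\big)\ .
\]
The memory consists of $n$ modes and a finite-dimensional system. In particular, \eqref{eq:introopt} holds.
\end{theorem}

The proof takes the rest of this section. The order of the choices matters, and we make them in the order in which they are listed.

\subsection{Parameters}\label{sec:param}

Fix $N>0$ and $0<\epsilon<1/10$. Choose positive integers $p$ and $r$ with
\[
 (1-\epsilon)^p\le\epsilon\ ,\qquad r\ge\max\{p/\epsilon,\ 5/\epsilon^4\}\ ,
\]
and set
\[
 m=\left\lceil\frac{4(r+p)}{\epsilon^2(1-\epsilon)^2(1-2\epsilon)^2}\right\rceil,\qquad t=\frac Nr\ ,\qquad b=(1-2\epsilon)\,m\epsilon\ ,\qquad \Gamma=\Big(\frac{2m}b\Big)^{2p}\binom mr\ .
\]
There will be $m$ memories, and $b$ will be a threshold for the observable $T$. None of these numbers depends on $n$. They satisfy
\begin{equation}\label{eq:param}
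 \big(2\sqrt{m(r+p)}\big)^p\le\epsilon\,b^p\ ,\qquad \frac{9}{m\epsilon^4}\le\frac{\epsilon^2}2\ ,\qquad m\epsilon^2t\le4N\big(1+O(\epsilon)\big)\ ,
\end{equation}
where the implied constant is absolute.

\paragraph{The number of modes.} Let $d=\lceil e^{n(1-\epsilon)g(N)}\rceil$. Choose $q>1$ such that the R\'enyi entropy $S_q(\omega_N)$ exceeds $(1-\epsilon)g(N)$. Let $\Pi$ be a projector on $A$ of rank at most $d$. H\"older's inequality and Theorem~\ref{thm:GHM} with $f(x)=-x^q$ give
\[
 \|\cN(N)(\Pi)\|=\sup_\sigma\tr\big[\Pi\,\cN(N)(\sigma)\big]\le\exp\Big[\big(1-\tfrac1q\big)\big(\log d-nS_q(\omega_N)\big)\Big]\ ,
\]
where the supremum is over states. The right-hand side tends to zero as $n\to\infty$. From now on, $n$ is any integer large enough that
\begin{equation}\label{eq:nlarge}
 \Gamma\,\|\cN(N)(\Pi)\|\le\epsilon^2/2\qquad\text{whenever }\operatorname{rank}\Pi\le d\ .
\end{equation}

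\paragraph{The squeezed state.} Let $A'$ be a second $n$-mode system. The $2n$ observables
\[
 X=(Q_1-Q_1',\,P_1+P_1',\,\dots,\,Q_n-Q_n',\,P_n+P_n')
\]
commute. Let $\gamma$ be a product of two-mode squeezed vacua on $AA'$ in which $X$ has law $\mu_v$. We take the squeezing so strong that $ntv\le\epsilon^3/2$. In the state $\gamma^{(\xi)}$, the law of $X$ is $\mu_v$ translated by $\xi$.

Choose finite-rank projectors $\Lambda$ on $A$ and $\Lambda'$ on $A'$ with
\begin{equation}\label{eq:cutoff}
 \tr\big[(\Lambda\otimes\Lambda')\,\cN(1/\epsilon)(\gamma)\big]\ge1-\epsilon^2\ .
\end{equation}
Let $\cP$ be the set of projectors $\Pi\le\Lambda$ of rank at most $d$. This set is compact.

\paragraph{A discrete noise.} Let $\nu$ be a symmetric probability measure on $\mathbb R^{2n}$ with covariance matrix $t\id$ and finitely many atoms $\zeta_1,\dots,\zeta_K$, of weights $\nu_1,\dots,\nu_K$. It defines the additive noise channel
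\[
 \cE(Y)=\sum_{i=1}^K\nu_i\,D(\zeta_i)\,Y\,D(\zeta_i)^\dagger\ .
\]
By taking normalized sums of random sign vectors, we can let $\nu$ tend weakly to $\mu_t$. Its $r$-fold convolution then tends weakly to $\mu_N$. For $Y$ of finite rank, the map $\xi\mapsto D(\xi)YD(\xi)^\dagger$ is bounded and norm continuous, so $\cE^r(Y)\to\cN(N)(Y)$ in norm. The convergence is uniform on $\cP$, which is a bounded subset of a finite-dimensional space. By \eqref{eq:nlarge} we can therefore fix $\nu$ such that
\begin{equation}\label{eq:discrete}
 \Gamma\,\|\cE^r(\Pi)\|\le\epsilon^2\qquad\text{for all }\Pi\in\cP\ .
\end{equation}

Put $\theta_i(x)=\zeta_i\cdot\Omega^{-1}x$, and define $h:\mathbb R^{2n}\to\mathbb R^{2K}$ by
\[
 h(x)=\big(\sqrt{\nu_i}\cos\theta_i(x),\ \sqrt{\nu_i}\sin\theta_i(x)\big)_{i=1}^K\ .
\]
We have
\begin{equation}\label{eq:h}
 |h(x)|=1\ ,\qquad |h(x)-h(y)|^2\le\sum_i\nu_i\,\theta_i(x-y)^2=t\,|x-y|^2\ .
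\end{equation}
The unitary $e^{i\theta_i(X)}$ is the tensor product of $D(\zeta_i)$ and a unitary on $A'$. Since $\nu$ is symmetric, it follows that for every bounded operator $Y$ on $A$,
\begin{equation}\label{eq:kraus}
 \sum_{c=1}^{2K}h_c(X)\,(Y\otimes\id_{A'})\,h_c(X)=\cE(Y)\otimes\id_{A'}\ .
\end{equation}

\subsection{A witness for the Schmidt rank}

Let $M_1,\dots,M_m$ be further systems, each with a tuple $G^{(k)}=(G^{(k)}_1,\dots,G^{(k)}_{2K})$ of bounded self-adjoint operators. Define
\begin{equation}\label{eq:T}
 U_k(x)=\sum_{c=1}^{2K}h_c(x)\,G^{(k)}_c\ ,\qquad T=\sum_{k=1}^m\sum_{c=1}^{2K}h_c(X)\otimes G_c^{(k)}\ .
\end{equation}
We will choose the tuples so that a vector of small Schmidt rank has little weight on $T\ge b$. We start with the free model.

\begin{lemma}[Free memories]\label{lem:free}
Let each $M_k$ be the full Fock space over $\mathbb C^{2K}$, with $G^{(k)}_c=s_c$. Then $\|T^p\,\Pi\|\le2\epsilon\,b^p$ for every $\Pi\in\cP$.
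\end{lemma}

\begin{proof}
Let $V_k=\sum_ch_c(X)\otimes\ell_c^{(k)}$ and $V=\sum_kV_k$, so that $T=V+V^\dagger$. By \eqref{eq:h}, each $V_k$ is an isometry, and hence $\|T\|\le2m$. The operators $h_c(X)$ commute, so $V_k$ commutes with $V_{k'}$ and $V_{k'}^\dagger$ for $k\ne k'$. In particular, the projectors $V_kV_k^\dagger$ commute. Their sum
\[
 L=\sum_{k=1}^mV_kV_k^\dagger
\]
counts the excited memories. Let $\cK_l$ be its spectral subspace $L\le l$. We estimate $T^p$ on $\cK_{r-1}$, and then the overlap of $\Pi$ with the complement.

The operators $V_k$ and $V_k^\dagger$ commute with $L-V_kV_k^\dagger$, which commutes with $L$ and lies between $L-1$ and $L$. Thus $V$ and $V^\dagger$ map $\cK_l$ into $\cK_{l+1}$. For $\phi\in\cK_l$, the Cauchy--Schwarz inequality gives
\[
 \|V^\dagger\phi\|^2\le m\sum_k\|V_k^\dagger\phi\|^2=m\,\langle\phi|L|\phi\rangle\le ml\,\|\phi\|^2\ .
\]
By duality, the norm of $V$ on $\cK_l$ is at most that of $V^\dagger$ on $\cK_{l+1}$. Therefore $T$ maps $\cK_l$ into $\cK_{l+1}$ with norm at most $2\sqrt{m(l+1)}$. Iterating and using \eqref{eq:param},
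\begin{equation}\label{eq:few}
 \big\|T^p\,\id_{L<r}\big\|\le\big(2\sqrt{m(r+p)}\big)^p\le\epsilon\,b^p\ .
\end{equation}

For $I\subseteq\{1,\dots,m\}$ let $V_I=\prod_{k\in I}V_k$. Then $\id_{L\ge r}\le\sum_{|I|=r}V_IV_I^\dagger$. By \eqref{eq:kraus}, $V_k^\dagger YV_k=\cE(Y)$ for every bounded $Y$ on $A$. Hence $V_I^\dagger\Pi V_I=\cE^r(\Pi)$ if $|I|=r$, and
\[
 \big\|\id_{L\ge r}\,\Pi\big\|^2\le\sum_{|I|=r}\big\|\Pi V_IV_I^\dagger\Pi\big\|=\sum_{|I|=r}\big\|V_I^\dagger\Pi V_I\big\|=\binom mr\|\cE^r(\Pi)\|\ .
\]
With \eqref{eq:discrete} and the definition of $\Gamma$, this gives $\|T^p\,\id_{L\ge r}\,\Pi\|\le\epsilon\,b^p$. Adding \eqref{eq:few} completes the proof.
\end{proof}

The free model has no maximally mixed state, and we will need one. We therefore pass to matrices.

\begin{lemma}[Finite-dimensional memories]\label{lem:finite}
There exist finite-dimensional systems $M_1,\dots,M_m$ and tuples $G^{(1)},\dots,G^{(m)}$ such that
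\begin{enumerate}
 \item[(i)] $\tau(G_c^{(k)})=0$ and $\tau(G_c^{(k)}G_{c'}^{(k)})=\delta_{cc'}$;
 \item[(ii)] $\big\|\sum_cu_cG_c^{(k)}\big\|\le3$ for every unit vector $u\in\mathbb R^{2K}$;
 \item[(iii)] $\big\|\id_{T\ge b}\,(\Pi\otimes\Lambda')\big\|\le3\epsilon$ for every $\Pi\in\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $2K$ independent GUE matrices, and apply the Gram--Schmidt procedure for $\tau$ to $(\id,G_1,\dots,G_{2K})$. The result satisfies (i). Almost surely, each matrix changes by $o(1)$ in operator norm as the size grows, so the conclusion of Theorem~\ref{thm:HT} still holds. For a unit vector $u$ we have $\|\sum_cu_cs_c\|\le2$. The supremum in (ii) is at most $4/3$ times the maximum over a finite $1/4$-net of the sphere. Thus (ii) holds for all large sizes.

Let $\cP_0$ be a finite net in $\cP$ of mesh $\frac12\epsilon\,b^p(3m)^{-p}$ in operator norm. By Lemma~\ref{lem:free}, the semicircular tuples satisfy
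\begin{equation}\label{eq:net}
 \big\|(\Pi\otimes\Lambda')\,T^{2p}\,(\Pi\otimes\Lambda')\big\|^{1/2}<\tfrac52\,\epsilon\,b^p\qquad\text{for all }\Pi\in\cP_0\ .
\end{equation}
We replace these tuples with matrices, one at a time. The projector $\Pi\otimes\Lambda'$ has finite rank on $AA'$. At the $k$-th step, the operator in \eqref{eq:net} is therefore a polynomial in the $k$-th tuple, with coefficients in the minimal tensor product of a matrix algebra and $m-k$ copies of $\cS$. This algebra is exact. By Theorem~\ref{thm:HT}, we can choose matrices that satisfy (i) and (ii) and preserve the finitely many strict inequalities \eqref{eq:net}.

After $m$ steps, (ii) gives $\|T\|\le3m$. By the choice of the mesh, $\|T^p(\Pi\otimes\Lambda')\|\le3\epsilon\,b^p$ for every $\Pi\in\cP$. Since $\id_{T\ge b}\le T^{2p}/b^{2p}$, (iii) follows.
\end{proof}

\subsection{The extremal states}

Take the memories of Lemma~\ref{lem:finite}, and let $M=A'M_1\cdots M_m$. By (i) and (ii),
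\[
 \sigma_k(\xi)=\frac{\id+\epsilon\,U_k(\xi)}{\dim M_k}
\]
is a state on $M_k$ for every $\xi\in\mathbb R^{2n}$. We define
\begin{equation}\label{eq:state}
 \rho_{AM}=\int\gamma^{(\xi)}\otimes\sigma_1(\xi)\otimes\dots\otimes\sigma_m(\xi)\;\dd\mu_{1/\epsilon}(\xi)\ .
\end{equation}
This is the output of the additive noise channel of~\cite{DH} when the input is $\gamma$ and the noise is correlated with $M_1\cdots M_m$. Its marginal on $AA'$ is the Gaussian state $\cN(1/\epsilon)(\gamma)$, so it is regular.

\begin{lemma}[Fisher information]\label{lem:J}
The state \eqref{eq:state} satisfies
\[
 \frac{J(A|M)}n\le\epsilon+\frac{m\epsilon^2t}{1-3\epsilon}\ .
\]
\end{lemma}

\begin{proof}
On matrices with all eigenvalues at least $\lambda$, the Hessian of $\sigma\mapsto\tr[\sigma\log\sigma]$ is at most $1/\lambda$ with respect to the Hilbert--Schmidt norm. Two such states therefore satisfy $D(\sigma'\|\sigma)\le\|\sigma'-\sigma\|_2^2/(2\lambda)$. We take $\lambda=(1-3\epsilon)/\dim M_k$. By (i) and \eqref{eq:h},
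\[
 D\big(\sigma_k(\xi-z)\big\|\sigma_k(\xi)\big)\le\frac{\epsilon^2\,|h(\xi-z)-h(\xi)|^2}{2(1-3\epsilon)}\le\frac{\epsilon^2t\,|z|^2}{2(1-3\epsilon)}\ .
\]
The state $\rho^{(z)}$ is obtained from \eqref{eq:state} by translating $\mu_{1/\epsilon}$ by $z$ and replacing each $\sigma_k(\xi)$ with $\sigma_k(\xi-z)$. Hence \eqref{eq:mix} gives
\[
 D\big(\rho^{(z)}\big\|\rho\big)\le\frac{|z|^2}2\left(\epsilon+\frac{m\epsilon^2t}{1-3\epsilon}\right)\ .
\]
The mean relative entropy of an ensemble with respect to a state is smallest for the average state. Thus $\Delta(u)\le\int D(\rho^{(z)}\|\rho)\,\dd\mu_u(z)$, and we conclude with $\int|z|^2\,\dd\mu_u(z)=2nu$.
\end{proof}

\begin{lemma}[Entanglement of formation]\label{lem:EF}
The state \eqref{eq:state} satisfies $E_F(A:M)\ge(1-5\epsilon)\log d$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:conc}
 \tr[\rho\,\id_{T<b}]\le\epsilon^2\ .
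\end{equation}
The law of $T$ in the state $\rho$ can be sampled as follows. Draw $\xi$ from $\mu_{1/\epsilon}$, measure $X$ in $\gamma^{(\xi)}$ with outcome $x$, measure each $U_k(x)$ in $\sigma_k(\xi)$, and add the $m$ outcomes. Given $\xi$ and $x$, these outcomes are independent and have variance at most $9$. By (i) and \eqref{eq:h}, each has mean
\[
 \epsilon\,h(x)\cdot h(\xi)\ge\epsilon\big(1-\tfrac t2|x-\xi|^2\big)\ .
\]
The difference $x-\xi$ has law $\mu_v$. By Markov's inequality, the event $\frac t2|x-\xi|^2>\epsilon$ has probability at most $ntv/\epsilon\le\epsilon^2/2$. Outside this event the sum has mean at least $(1-\epsilon)m\epsilon=b+m\epsilon^2$. By Chebyshev's inequality and \eqref{eq:param}, it then falls below $b$ with probability at most $9/(m\epsilon^4)\le\epsilon^2/2$. This proves \eqref{eq:conc}.

Let $\psi$ be any unit vector of $AM$, with marginal $\psi_A$. Let $\Pi_0$ project onto eigenvectors for the $d$ largest eigenvalues of $\psi_A$, and put $\varphi(\psi)=\langle\psi|\Pi_0|\psi\rangle$. All the other eigenvalues are at most $1/d$, so
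\begin{equation}\label{eq:tail}
 S(\psi_A)\ge\big(1-\varphi(\psi)\big)\log d\ .
\end{equation}
The projector $\Pi$ onto the range of $\Lambda\Pi_0$ belongs to $\cP$. The vector $(\Lambda\otimes\Lambda')\Pi_0\psi$ lies in the range of $\Pi\otimes\Lambda'$ and has norm at most one. Using (iii) in the second step, we get
\begin{align*}
 \varphi(\psi)&\le\|(\id-\Lambda\otimes\Lambda')\psi\|+\|(\Pi\otimes\Lambda')\psi\|\\
 &\le\|(\id-\Lambda\otimes\Lambda')\psi\|+\|\id_{T<b}\,\psi\|+3\epsilon\ .
\end{align*}
Now let $\rho=\sum_iw_i\proj{\psi_i}$ be any decomposition. The Cauchy--Schwarz inequality, \eqref{eq:cutoff} and \eqref{eq:conc} give $\sum_iw_i\,\varphi(\psi_i)\le5\epsilon$. The claim follows from \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Lemmas~\ref{lem:J} and~\ref{lem:EF} and by \eqref{eq:param}, for all sufficiently large $n$ the state \eqref{eq:state} satisfies
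\[
 \frac{J(A|M)}n\le4N\big(1+O(\epsilon)\big)+\epsilon\ ,\qquad \frac{E_F(A:M)}n\ge(1-5\epsilon)(1-\epsilon)\,g(N)\ .
\]
Choose $N<j/4$ with $g(N)>g(j/4)-\eta$, and then $\epsilon$ sufficiently small. Together with Theorem~\ref{thm:main}, this also proves \eqref{eq:introopt}.
\end{proof}

\section{Isoperimetric inequality for the relative entropy of entanglement}\label{sec:ER}

For $E_R$ we compare a state with its own image under the heat semigroup.

\begin{theorem}[Isoperimetric inequality for the relative entropy of entanglement]\label{thm:ER}
Let $\rho$ be a regular state on $AM$ with $J(A|M)\le nj$. For every $0<u\le1$,
\begin{equation}\label{eq:ER}
 \frac{E_R(A:M)}n\le\log\left(\frac1u+\frac j{1+u}\right)+u-1\ .
\end{equation}
In particular, $E_R(A:M)\le n\log(1+j/2)$. For every $n$ and every $j\ge1$, the supremum over regular states satisfies \eqref{eq:introER}.
\end{theorem}

\begin{proof}
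Let $t=u/(1+u)$. We write $\rho=\int\rho\,\dd\mu_t(\xi)$ and $\rho(1)=\int\rho(t)^{(-\xi)}\,\dd\mu_{1-t}(\xi)$. Since $\rho(1)$ is separable, \eqref{eq:mix} and \eqref{eq:Delta} give
\[
 E_R(A:M)\le D\big(\rho\big\|\rho(1)\big)\le D(\mu_t\|\mu_{1-t})+\int D\big(\rho^{(\xi)}\big\|\rho(t)\big)\,\dd\mu_t(\xi)=n\,(u-1-\log u)+\Delta(t)\ .
\]
Now \eqref{eq:stam} yields \eqref{eq:ER}, and the choice $u=1$ gives the second claim. The right-hand side of \eqref{eq:ER} equals
\[
 \log\frac je+\big(u-\log(1+u)\big)+\log\left(1+\frac{1+u}{uj}\right)\le\log\frac je+\frac{u^2}2+\frac2{uj}\ .
\]
With $u=j^{-1/3}$ we obtain the upper bound in \eqref{eq:introER}.

For the lower bound, apply $\cN(1/j)$ to one half of a product of two-mode squeezed vacua. The Stam inequality gives $J(A|M)\le nj$. It is shown in the proof of~\cite[Theorem 6]{DH} that $-S(A|M)\to n\log(j/e)$ as the squeezing grows. We conclude with \eqref{eq:chain}.
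\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Entanglement at the output of an additive noise channel}

Let $f$ be a probability density on $\mathbb R^{2n}$, and let $f\star\rho$ be the average of $\rho^{(\xi)}$ with respect to $f$. Let $J(f)$ be the Fisher information of $f$, normalized as in~\cite{DH}, so that the Gaussian density with covariance matrix $t\id$ has $J(f)=n/t$. The conditional entropy power inequality bounds the coherent information that survives this channel. We can now bound the entanglement of formation.

\begin{corollary}
Let $f$ have finite second moments, finite entropy and finite Fisher information. Let $\rho_{AM}$ be regular and $\rho_{CM}=f\star\rho_{AM}$. Then
\[
 E_F(C:M)\le n\,g\!\left(\frac1{4n}\Big(\frac1{J(A|M)}+\frac1{J(f)}\Big)^{-1}\right)\le n\,g\!\left(\frac{J(f)}{4n}\right)\ .
\]
\end{corollary}

\begin{proof}
The output is regular, and the Stam inequality~\cite[Theorem 3]{DH} gives $1/J(C|M)\ge1/J(A|M)+1/J(f)$. We apply Theorem~\ref{thm:main}.
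\end{proof}

\subsection{Entanglement in thermal equilibrium}

\begin{theorem}[Thermal entanglement]\label{thm:thermal}
Let $\mathsf H$ be a self-adjoint operator on $AM$ whose Gibbs state $\rho=e^{-\beta\mathsf H}/\tr e^{-\beta\mathsf H}$, with $\beta>0$, exists and is regular. Suppose that the displacements of $A$ preserve the form domain of $\mathsf H$, and that for some $\varpi>0$,
\begin{equation}\label{eq:semi}
 \tfrac12\big(D(\xi)^\dagger\,\mathsf H\,D(\xi)+D(\xi)\,\mathsf H\,D(\xi)^\dagger\big)\le\mathsf H+\tfrac\varpi2\,|\xi|^2\qquad\text{for all }\xi\in\mathbb R^{2n}
\end{equation}
as quadratic forms. Then
\[
 E_F(A:M)\le n\,g(\beta\varpi/4)\ ,\qquad E_R(A:M)\le n\log(1+\beta\varpi/2)\ .
\]
\end{theorem}

\begin{proof}
The entropy of $\rho$ is finite, and hence so is $\tr[\mathsf H\rho]$. The Gibbs variational principle, the symmetry of $\mu_t$ and \eqref{eq:semi} give
\[
 \Delta(t)\le\beta\big(\tr[\mathsf H\rho(t)]-\tr[\mathsf H\rho]\big)\le\frac{\beta\varpi}2\int|\xi|^2\,\dd\mu_t(\xi)=n\beta\varpi\,t\ .
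\]
Thus $J(A|M)\le n\beta\varpi$, and we apply Theorems~\ref{thm:main} and~\ref{thm:ER}.
\end{proof}

Terms that act only on $M$, and terms that are linear in the quadratures of $A$, cancel from \eqref{eq:semi}. For example, \eqref{eq:semi} holds with equality for
\[
 \mathsf H=\varpi H+\sum_{l=1}^{2n}R_l\otimes B_l+\mathsf H_M\ ,
\]
however large the couplings $B_l$ are. Anharmonic systems are covered as well. For particles of unit mass in a potential that depends on their positions and on the environment, it suffices that the Hessian of the potential in the positions of $A$ is at most $\varpi^2$. Then \eqref{eq:semi} holds after the canonical rescaling $Q\to Q/\sqrt\varpi$, $P\to\sqrt\varpi\,P$.

\section{Conclusion}

We have shown that the conditional Fisher information limits the entanglement of formation between a bosonic system of finite energy and any memory of finite entropy. In the limit of many modes, the largest entanglement per mode at Fisher information $j$ per mode is exactly $g(j/4)$. The states that attain this value in the limit come from additive noise with quantum side information. For the relative entropy of entanglement, the optimal bound agrees at large $j$ with the isoperimetric inequality for conditional entropies.

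Three questions remain open. We have not determined the optimal bound on $E_F$ in terms of $J$ for a fixed number of modes, nor the optimal bound on $E_R$ at finite $j$. Finally, \eqref{eq:main} also bounds the regularization of $E_F$, that is, the entanglement cost, but the proof of Theorem~\ref{thm:opt} concerns a single copy of the state. Any strictly better bound on the entanglement cost per mode, valid for all $n$, would show that $E_F$ fails to be additive on the states \eqref{eq:state} by an amount proportional to the number of modes.

\end{document}
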